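\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Sp}{\mathbb S^{n-1}}
\newcommand{\dd}{{\rm d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf 1}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\range}{Range}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Random width of inscribed simplices]{Random width of inscribed simplices and ranges of correlated Gaussian variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $W_K$ be the width of a simplex $K$ in the unit ball of $\R^n$, $n\geq2$, measured in a uniformly random direction, and let $T_n$ be the inscribed regular simplex. The simplex mean width conjecture, recently proved by Mulgund, says that $\E W_K\leq\E W_{T_n}$. We prove that
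$$
\E\,\psi(W_K)\leq\E\,\psi(W_{T_n})
$$
for every nondecreasing concave function $\psi$. Equivalently, in Buffon's experiment with parallel hyperplanes at any spacing $s$, the regular simplex has the largest hitting probability. It is the only maximizer when $s$ exceeds its minimal width. In particular, $T_n$ uniquely maximizes the $L_p$-mean of the width for every real $p\leq1$, and we obtain a sharp comparison for the range of a centered Gaussian vector with variances at most $1$. The exponent $1$ is the largest that works in all dimensions: for fixed $c>48/\pi^2$ and large $n$, the regular simplex is not a maximizer at $p=1+c(\log n)^2/n$.
\end{abstract}

\maketitle

\section{Beyond the mean width}

\subsection{Introduction}
For a compact convex set $K\subset\R^n$ and $x\in\R^n$, put
$$
h_K(x)=\max_{y\in K}\langle x,y\rangle,\qquad W_K(x)=h_K(x)+h_K(-x).
$$
The \emph{random width} of $K$ is $W_K=W_K(U)$, where $U$ is uniform on the unit sphere $\Sp$. Its expectation is the mean width of $K$, and its least value is the minimal width of $K$. Throughout, $n\geq2$, and a \emph{simplex} is the convex hull of $n+1$ points of $\R^n$, which may be affinely dependent. We write $B$ for the closed unit ball, $T_n$ for a regular simplex inscribed in $\Sp$, and $\omega_n$ for the minimal width of $T_n$.

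In what sense is $T_n$ the widest simplex in $B$? Alexander~\cite{Al} showed that it has the largest minimal width. The corresponding assertion for the mean width was a long-standing conjecture. Kabluchko, Litvak and Zaporozhets~\cite[Theorem~1.2]{KLZ} proved it up to a factor $1+O(\log\log n/\log n)$. They also studied the moments and the limit law of the random width of regular polytopes, continuing work of Finch~\cite{Fi}.

The conjecture was settled in 2026 by Mulgund~\cite{M1}; see also~\cite{SYXI} for the equality case. For simplices with vertices on $\Sp$, Mulgund~\cite{M2} then showed that $h_K(\eta)$ is stochastically largest for $K=T_n$ when $\eta$ is standard Gaussian. Jin, Li, Tan and Wang~\cite{JLTW} proved the stronger statement with $U$ in place of $\eta$, known as the spherical cap conjecture.

These theorems describe each summand of $W_K=h_K(U)+h_K(-U)$ separately. This suffices for $\E W_K$, but a nonlinear functional of the width depends on the joint law of the two summands. We prove a comparison for the law of the sum.

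\subsection{Main result}
\begin{theorem}\label{thm:main}
For every $n\geq2$, every simplex $K\subset B$ and every $s>0$,
\begin{equation}\label{eq:main}
\E\min\{W_K,s\}\leq\E\min\{W_{T_n},s\}.
\end{equation}
If $s>\omega_n$, equality holds if and only if $K$ is an orthogonal image of $T_n$.
\end{theorem}

The proof is given in Section~\ref{sec:proof1} and does not use the theorems quoted above. For $s\geq2$ we recover the mean width conjecture. Taking $s$ equal to the minimal width of $K$, we recover Alexander's inequality. For $s<\omega_n$ there is no uniqueness, since both sides of~\eqref{eq:main} equal $s$ for all $K$ close to $T_n$.

\begin{remark}
Give $K$ a uniformly random orientation and offset relative to a family of parallel hyperplanes at spacing $s$. It meets one of them with probability $s^{-1}\E\min\{W_K,s\}$. So the mean width conjecture is the ``short needle'' case of an extremal Buffon problem, and Theorem~\ref{thm:main} solves that problem for every spacing.
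\end{remark}

The theorem says that $W_{T_n}$ dominates $W_K$ in the increasing concave order. For a nondecreasing function $\psi$ on $(0,\infty)$ we set $\psi(0)=\psi(0+)\in[-\infty,\infty)$.

\begin{corollary}\label{cor:concave}
If $\psi:(0,\infty)\to\R$ is nondecreasing and concave, then every simplex $K\subset B$ satisfies
$$
\E\,\psi(W_K)\leq\E\,\psi(W_{T_n}).
$$
If $\psi$ is not constant on $[\omega_n,\infty)$, equality holds only for orthogonal images of $T_n$.
\end{corollary}

\begin{proof}
Let $\nu$ be the measure $-\psi''$ on $(0,2)$, together with an atom of mass $\psi'(2-)$ at $2$. Then
$$
\psi(t)=\psi(2)-\int_{(0,2]}\bigl(s-\min\{t,s\}\bigr)\,\nu(\dd s),\qquad 0\leq t\leq2.
$$
Apply Tonelli's theorem and~\eqref{eq:main}. For the equality case, note that $\E\,\psi(W_{T_n})$ is finite and $\nu((\omega_n,2])=\psi'(\omega_n+)>0$.
\end{proof}

Concavity cannot be dropped in any dimension $n\geq2$. With positive probability, the random width of a diameter of $B$ exceeds every value of $W_{T_n}$.

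\subsection{Gaussian formulation}
Let $\eta_1,\eta_2,\dots$ be independent standard Gaussian variables. We write $\range$ for the largest coordinate of a vector minus its smallest coordinate.

\begin{corollary}\label{cor:gauss}
Let $N\geq3$, and let $(\xi_1,\dots,\xi_N)$ be a centered Gaussian vector with all variances at most $1$. For every nondecreasing concave $\psi:(0,\infty)\to\R$,
$$
\E\,\psi\bigl(\range(\xi_1,\dots,\xi_N)\bigr)\leq
\E\,\psi\Bigl(\sqrt{\tfrac N{N-1}}\,\range(\eta_1,\dots,\eta_N)\Bigr).
$$
If $\psi$ is nonconstant and the right-hand side is finite, equality holds if and only if $\E\xi_i^2=1$ and $\E[\xi_i\xi_j]=-1/(N-1)$ for all $i\neq j$.
\end{corollary}

\begin{proof}
Put $n=N-1$. The covariance matrix of $\xi$ is the Gram matrix of some $y_1,\dots,y_N\in\R^N$ with $|y_i|\leq1$. Choose an affine hyperplane containing these points, and let $z$ be its point nearest to the origin. The points $y_i-z$ lie in a copy of $\R^n$ and have norms at most $\sqrt{1-|z|^2}$. Let $K\subset B$ be their convex hull.

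By polar decomposition, $\range(\xi)$ has the law of $\rho W_K$, where $\rho$ is independent of $W_K$ and $\rho^2$ is $\chi^2$-distributed with $n$ degrees of freedom. The same construction applied to an orthonormal basis, scaled by $\sqrt{N/n}$, gives
\begin{equation}\label{eq:rangeT}
\sqrt{N/n}\,\range(\eta_1,\dots,\eta_N)\stackrel{d}{=}\rho W_{T_n}.
\end{equation}
Now condition on $\rho$ and apply Corollary~\ref{cor:concave}. If $\psi$ is nonconstant, then $t\mapsto\psi(\rho t)$ is nonconstant on $[\omega_n,\infty)$ for all small $\rho>0$. Equality therefore forces $K$ to be a copy of $T_n$, and hence $z=0$. This gives the stated covariance matrix. The converse follows from~\eqref{eq:rangeT}.
\end{proof}

\section{Moments of the random width}

\subsection{Exponents $p\leq1$}
Put $\|W_K\|_p=(\E W_K^p)^{1/p}$ for $p\neq0$, and $\|W_K\|_0=\exp(\E\log W_K)$. Corollary~\ref{cor:concave} with $\psi(t)=t^p/p$ or $\psi(t)=\log t$ gives the following.

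\begin{corollary}\label{cor:moments}
For every real $p\leq1$ and every simplex $K\subset B$,
$$
\|W_K\|_p\leq\|W_{T_n}\|_p,
$$
with equality only for orthogonal images of $T_n$.
\end{corollary}

This family joins three known extremal properties of $T_n$. The case $p=1$ concerns the mean width, and the limit $p\to-\infty$ concerns the minimal width. The case $p=-n$ is the classical fact that $T_n$ has the largest volume. Indeed, $\E W_K^{-n}$ is proportional to the volume of the polar body of $K-K$, which for nondegenerate simplices is inversely proportional to $\vol_n(K)$.

\subsection{Exponents $p>1$ and the crosspolytope}
It was shown in~\cite{KLZ} that a regular crosspolytope has nearly the same mean width as the regular simplex with as many vertices, while the two random widths have different limit laws. We combine these observations to show that Corollary~\ref{cor:moments} fails just above $p=1$ in high dimensions.

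\begin{theorem}\label{thm:sharp}
Let $(p_n)$ be a bounded sequence such that
$$
\liminf_{n\to\infty}\frac{n\,(p_n-1)}{(\log n)^2}>\frac{48}{\pi^2}.
$$
For all sufficiently large $n$ there is a nondegenerate simplex $K\subset B$ with $\|W_K\|_{p_n}>\|W_{T_n}\|_{p_n}$.
\end{theorem}

In particular, the real exponents $p$ for which $T_n$ is a maximizer in every dimension are exactly $p\leq1$. We do not claim that the rate $(\log n)^2/n$ is optimal. The proof is given in Section~\ref{sec:proof2}.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof1}

The closest earlier argument is the proof of the spherical cap conjecture in~\cite{JLTW}, and ours has the same outline. The first variation attaches a weight to each pair of vertices, and at an extremizer these weights form a positive semidefinite quadratic form, as in~\cite[Section~4]{M2} and~\cite[Section~2]{JLTW}. Two cells are then compared by a reflection and an inequality of Brunn--Minkowski type, and the curvature of the sphere forces symmetry, as in~\cite[Section~3]{JLTW}.

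For the width, each cell has a second family of walls, on which another vertex attains the minimum, and these walls enter the weights with a negative sign. The main new step is the polyhedron~\eqref{eq:P} in $\R^{n+1}$. The Hessian of its volume over $B$ reproduces the signed weights up to a nonnegative square; see~\eqref{eq:hess}.

\subsection{Cells and weights}
Fix $s>0$ and put $N=n+1$. For $v=(v_1,\dots,v_N)\in(\R^n)^N$ and $K=\conv(v_1,\dots,v_N)$, let
$$
I(v)=\int_{\Sp}\min\{W_K(x),s\}\,\dd x,
$$
where $\dd x$ denotes surface measure. The function $I$ is continuous and invariant under isometries of $\R^n$.

Call $v$ \emph{admissible} if its points are distinct and no three are collinear. Affinely independent points are admissible, and so are distinct points of $\Sp$. For admissible $v$ define the cells
$$
C_i=\{x\in\R^n:\ 0\leq\langle x,v_i-v_j\rangle\leq s\ \text{ for all }j\neq i\}.
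$$
Thus $x\in C_i$ means that $v_i$ maximizes $\langle x,\cdot\rangle$ on $K$ and $W_K(x)\leq s$. The $2n$ hyperplanes $\langle x,v_i-v_j\rangle=0$ and $\langle x,v_i-v_j\rangle=s$ are pairwise distinct. We call them the \emph{walls} of $C_i$. For $i\neq j$ put
\begin{align*}
\alpha_{ij}&=|v_i-v_j|^{-1}\vol_{n-1}\{x\in C_i\cap B:\ \langle x,v_i-v_j\rangle=0\},\\
\beta_{ij}&=|v_i-v_j|^{-1}\vol_{n-1}\{x\in C_i\cap B:\ \langle x,v_i-v_j\rangle=s\},\\
w_{ij}&=\alpha_{ij}-\beta_{ij}.
\end{align*}
Interchanging $i$ and $j$ preserves the first set and replaces the second by its negative. Hence all three arrays are symmetric.

Each wall of $C_i$ meets the sphere and the other walls of $C_i$ in sets of $(n-1)$-dimensional measure zero. By dominated convergence, the area of the part of a wall that lies in $C_i\cap B$ is continuous under small perturbations of the walls. Together with Fubini's theorem, this gives two facts.
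\begin{itemize}
\item[(F1)] The weights $w_{ij}$ are continuous on the set of admissible $v$.
\item[(F2)] Let the bounds $0$ and $s$ in the definition of $C_i$ vary independently for each $j$. Near the original bounds, $\vol_n(C_i\cap B)$ is a $C^1$ function of them. Its partial derivatives at the original bounds are $-\alpha_{ij}$ for the lower bound and $\beta_{ij}$ for the upper bound.
\end{itemize}

\begin{lemma}\label{lem:var}
Along a smooth path $v(t)$ of affinely independent configurations,
$$
\frac{\dd}{\dd t}I(v(t))=\sum_{i<j}w_{ij}(v(t))\,\frac{\dd}{\dd t}|v_i(t)-v_j(t)|^2.
$$
\end{lemma}

\begin{proof}
The integrand of $I$ is Lipschitz in $v$, uniformly in $x$. For almost every $x\in\Sp$ it is differentiable at the given $v$, and its gradient in $v_i$ is $x\ind_{C_i}(x)-x\ind_{C_i}(-x)$. Hence
$$
\frac{\dd I}{\dd t}=2\sum_i\Bigl\langle\dot v_i,\int_{C_i\cap\Sp}x\,\dd x\Bigr\rangle.
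$$
The outer unit normal of the convex body $C_i\cap B$ integrates to zero over its boundary. Therefore
$$
\int_{C_i\cap\Sp}x\,\dd x=\sum_{j\neq i}(\alpha_{ij}-\beta_{ij})(v_i-v_j).
$$
Substitute this and use $w_{ij}=w_{ji}$.
\end{proof}

\subsection{Moving two vertices}
From now on $v_1,\dots,v_N$ are distinct unit vectors. For a pair $l\neq m$ write
$$
v_l=o-\sigma u,\qquad v_m=o+\sigma u,\qquad |u|=1,\quad\sigma>0,
$$
so that $o\perp u$. The reflection $R=R_{lm}$ in $u^\perp$ interchanges $v_l$ and $v_m$. For $r\notin\{l,m\}$ put
$$
\kappa_r=\frac{\langle v_r,u\rangle}{\sigma}=\frac{|v_l-v_r|^2-|v_m-v_r|^2}{|v_l-v_m|^2}.
$$
Since $Rv_r=v_r-\kappa_r(v_m-v_l)$, we have
\begin{equation}\label{eq:refl}
\langle Rx,v_l-v_r\rangle=\langle x,v_m-v_r\rangle+\kappa_r\langle x,v_m-v_l\rangle.
\end{equation}
Define a quadratic form on $\R^2$ by
$$
H_{lm}(a,b)=w_{lm}(a+b)^2+\sum_{r\neq l,m}\kappa_r\,(a^2w_{lr}-b^2w_{mr}).
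$$

\begin{lemma}\label{lem:psd}
If the distinct unit vectors $v_1,\dots,v_N$ maximize $I$ on $B^N$, then every $H_{lm}$ is positive semidefinite.
\end{lemma}

\begin{proof}
We first show that any $v_1',\dots,v_N'$ in the unit ball of $\R^{n+1}$ satisfy
\begin{equation}\label{eq:first}
\sum_{i<j}w_{ij}(v)\,\Delta_{ij}\leq0,\qquad\text{where }\Delta_{ij}=|v_i'-v_j'|^2-|v_i-v_j|^2.
\end{equation}
By density we may assume that $v'$ is affinely independent. Let $G$ and $G'$ be the Gram matrices of $(v_i-v_N)_{i\leq n}$ and $(v_i'-v_N')_{i\leq n}$. Let $v(t)$ consist of the columns of $((1-t)G+tG')^{1/2}$, followed by the origin. This path is continuous on $[0,1]$, and $v(0)$ is congruent to $v$. For $t>0$ the path is smooth and $v(t)$ is affinely independent. The squared distances in $v(t)$ are $|v_i-v_j|^2+t\Delta_{ij}$.

The points $(\sqrt{1-t}\,v_i,\sqrt t\,v_i')$ have the same distances and lie in a unit ball. They also lie in an $n$-dimensional affine subspace, which cuts that ball in a ball of radius at most $1$. So $v(t)$ is congruent to a configuration in $B$. By maximality, Lemma~\ref{lem:var} and the mean value theorem,
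$$
0\geq I(v(t))-I(v(0))=t\sum_{i<j}w_{ij}(v(t'))\,\Delta_{ij}
$$
for some $t'\in(0,t)$. Divide by $t$, let $t\downarrow0$ and use (F1) to obtain~\eqref{eq:first}.

Let $e\in\R^{n+1}$ be a unit vector orthogonal to $\R^n$. Keep $v_r'=v_r$ for $r\neq l,m$, and take the unit vectors
$$
v_l'=o-\sigma\cos(\eps a)\,u+\sigma\sin(\eps a)\,e,\qquad
v_m'=o+\sigma\cos(\eps b)\,u+\sigma\sin(\eps b)\,e.
$$
Up to errors $O(\eps^4)$,
$$
\Delta_{lm}=-\eps^2\sigma^2(a+b)^2,\qquad
\Delta_{lr}=-\eps^2\sigma^2\kappa_ra^2,\qquad
\Delta_{mr}=\eps^2\sigma^2\kappa_rb^2.
$$
Thus~\eqref{eq:first} reads $-\eps^2\sigma^2H_{lm}(a,b)+O(\eps^4)\leq0$.
\end{proof}

\subsection{Folding two cells}
Let $D_i$ be the closure of $\Sp\cap\operatorname{int}C_i$.

\begin{lemma}\label{lem:fold}
Let $v_1,\dots,v_N$ be distinct unit vectors. If $H_{lm}$ is positive semidefinite, then $R_{lm}D_l=D_m$.
\end{lemma}

\begin{proof}
\emph{Step 1: a polyhedron with both cells as faces.}
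Write $h=\langle x,u\rangle$, so that $2\sigma h=\langle x,v_m-v_l\rangle$. Let $P(a,b)$ be the set of all $(x,z)\in\R^n\times\R$ such that
\begin{equation}\label{eq:P}
\begin{gathered}
-h-a\leq z\leq h+b,\qquad 2\sigma h\leq s,\\
0\leq\langle x,v_m-v_r\rangle+\sigma\kappa_r(h-z)\leq s\quad\text{for all }r\neq l,m.
\end{gathered}
\end{equation}
Let $L_{a,b}(x)$ be the length of the interval $\{z:(x,z)\in P(a,b)\}$, and put
$$
\Phi(a,b)=\int_BL_{a,b}(x)\,\dd x.
$$
We have $\Phi_0:=\Phi(0,0)>0$, because $(\eps u,0)$ is an interior point of $P(0,0)$ for small $\eps>0$.

Slice $P(a,b)$ by the hyperplanes on which $z-h$ is constant. For $(a,b)$ near the origin, this shows that $\partial_b\Phi(a,b)$ is the volume of the set of $x\in B$ with $(x,h+b)\in P(a,b)$. That set is given by
$$
-\sigma(a+b)\leq\langle x,v_m-v_l\rangle\leq s,\qquad
\sigma\kappa_rb\leq\langle x,v_m-v_r\rangle\leq s+\sigma\kappa_rb.
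$$
Likewise, put $z=-h-a$, use~\eqref{eq:refl}, and change variables from $x$ to $Rx$. We find that $\partial_a\Phi(a,b)$ is the volume of the set of $x\in B$ with
$$
-\sigma(a+b)\leq\langle x,v_l-v_m\rangle\leq s,\qquad
-\sigma\kappa_ra\leq\langle x,v_l-v_r\rangle\leq s-\sigma\kappa_ra.
$$
These are $C_m\cap B$ and $C_l\cap B$ with shifted walls. In particular, $\nabla\Phi(0,0)=(A_l,A_m)$, where $A_i=\vol_n(C_i\cap B)$. Each $A_i$ is positive, since small positive multiples of $v_i$ are interior to $C_i$.

By (F2), $\Phi$ is $C^2$ near the origin, and at the origin
$$
\Phi_{aa}=\sigma\Bigl(\alpha_{lm}+\sum_r\kappa_rw_{lr}\Bigr),\quad
\Phi_{ab}=\sigma\alpha_{lm},\quad
\Phi_{bb}=\sigma\Bigl(\alpha_{lm}-\sum_r\kappa_rw_{mr}\Bigr).
$$
Consequently
\begin{equation}\label{eq:hess}
\Phi_{aa}a^2+2\Phi_{ab}ab+\Phi_{bb}b^2=\sigma\bigl(H_{lm}(a,b)+\beta_{lm}(a+b)^2\bigr)\geq0.
\end{equation}
The first derivative of $\Phi$ vanishes in the direction $(A_m,-A_l)$. Hence
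\begin{equation}\label{eq:flat}
\Phi(\tau A_m,-\tau A_l)\geq\Phi_0+o(\tau^2),\qquad\tau\to0.
\end{equation}

\emph{Step 2: a point belonging to only one cell.}
Suppose that $RD_l\neq D_m$. The points lying on no wall of $RC_l$ or $C_m$ are dense in $\Sp$, so one of them, say $x_0$, belongs to exactly one of $RC_l$ and $C_m$. Choose a small open ball $O$ around $x_0$ whose closure meets none of these walls. On $O$ we have $0<2\sigma h<s$.

For $x\in\overline O$ and $z=\pm h$, none of the inequalities in the second line of~\eqref{eq:P} is an equality. They all hold at $z=h$ exactly when $x_0\in C_m$. By~\eqref{eq:refl}, they all hold at $z=-h$ exactly when $x_0\in RC_l$. Their truth values persist under small changes of $z$, uniformly in $x$. Therefore, for small $\tau$ and all $x\in O$,
\begin{equation}\label{eq:chord}
L_{\tau A_m,-\tau A_l}(x)=L_{0,0}(x)+c\tau,\qquad
c=A_m\ind_{RC_l}(x_0)-A_l\ind_{C_m}(x_0)\neq0.
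\end{equation}
Moreover, $L_{0,0}$ is Lipschitz on $O$. Indeed, the constraints that do not involve $z$ hold throughout $O$, and the others bound $z$ by affine functions of $x$.

\emph{Step 3: deforming the ball.}
Take a smooth function $\varphi\geq0$ with compact support in $O$ and $\varphi(x_0)>0$, and let $M=\max|\nabla\varphi|^2$. The function
$$
q(x,\eps)=|x|^2-\eps\varphi(x)+M\eps^2
$$
has a positive semidefinite Hessian on $\R^n\times[-\eps_0,\eps_0]$ if $\eps_0>0$ is small. Put $B_\eps=\{x:q(x,\eps)\leq1\}$ and
$$
\Psi(\tau,\eps)=\int_{B_\eps}L_{\tau A_m,-\tau A_l}(x)\,\dd x.
$$
The conditions $(x,z)\in P(\tau A_m,-\tau A_l)$, $x\in B_\eps$ and $|\eps|\leq\eps_0$ define a convex set of quadruples $(x,z,\tau,\eps)$. By Pr\'ekopa's theorem~\cite{Pr}, marginals of log-concave functions are log-concave. So $\Psi$ is log-concave, and
\begin{equation}\label{eq:prekopa}
\Psi(\tau,\eps)\,\Psi(-\tau,-\eps)\leq\Phi_0^2.
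\end{equation}

The radial function of $B_\eps$ at $x\in\Sp$ is $1+\eps\varphi(x)/2+O(\eps^2)$, uniformly in $x$. For small $\tau$, the chord lengths are uniformly bounded on bounded sets and uniformly Lipschitz on $O$. Integration in polar coordinates and~\eqref{eq:chord} now give
$$
\Psi(\tau,\eps)=\Phi(\tau A_m,-\tau A_l)+c_1\eps+c_2\tau\eps+O(\eps^2),
$$
uniformly for small $\tau$, where
$$
c_1=\frac12\int_{\Sp}\varphi L_{0,0}\,\dd x,\qquad
c_2=\frac c2\int_{\Sp}\varphi\,\dd x\neq0.
$$
Set $\eps=\delta\tau$ with $\delta$ fixed. By~\eqref{eq:flat}, there is a constant $C$, independent of $\delta$, such that
$$
\Psi(\tau,\delta\tau)\,\Psi(-\tau,-\delta\tau)\geq
\Phi_0^2+(2\Phi_0c_2\delta-C\delta^2)\,\tau^2+o(\tau^2).
$$
The coefficient of $\tau^2$ is positive if $\delta$ is small and has the sign of $c_2$. This contradicts~\eqref{eq:prekopa}.
\end{proof}

\subsection{Identifying the maximizer}
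\begin{lemma}\label{lem:regular}
Suppose that the distinct unit vectors $v_1,\dots,v_N$ maximize $I$ on $B^N$, and that their convex hull $K$ has minimal width less than $s$. Then $K$ is an orthogonal image of $T_n$.
\end{lemma}

\begin{proof}
By Lemmas~\ref{lem:psd} and~\ref{lem:fold}, $R_{lm}D_l=D_m$ for all $l\neq m$. We shall use the following consequence of~\eqref{eq:refl}. If $R_{lm}x\in C_l$ and $\langle x,v_m-v_l\rangle>0$, then
\begin{equation}\label{eq:sign}
\langle x,v_m-v_r\rangle=0\ \Longrightarrow\ \kappa_r\geq0,\qquad
\langle x,v_m-v_r\rangle=s\ \Longrightarrow\ \kappa_r\leq0.
\end{equation}

\emph{The points are affinely independent.}
Otherwise some unit vector $e\in\R^n$ is orthogonal to all $v_i-v_j$. Every cell is then invariant under translation along $e$, and every $R_{lm}$ fixes $e$. An interior point of $C_m\cap B$ can be moved along $e$ to a point of $D_m$. It follows that $R_{lm}(C_m\cap B)=C_l\cap B$.

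If $\alpha_{mr}>0$ or $\beta_{mr}>0$, the corresponding face of $C_m\cap B$ contains a point outside $u^\perp$. Hence~\eqref{eq:sign} gives $\kappa_r\alpha_{mr}\geq0$ and $\kappa_r\beta_{mr}\leq0$. Interchanging $l$ and $m$ reverses the sign of $\kappa_r$, so also $\kappa_r\alpha_{lr}\leq0$ and $\kappa_r\beta_{lr}\geq0$. Thus each term of
$$
H_{lm}(1,-1)=\sum_{r\neq l,m}\bigl(\kappa_r\alpha_{lr}-\kappa_r\beta_{lr}-\kappa_r\alpha_{mr}+\kappa_r\beta_{mr}\bigr)
$$
is nonpositive. The sum is nonnegative, so $\kappa_r\alpha_{mr}=0$ for all distinct $l,m,r$.

Given $r$, choose $m$ such that $[v_m,v_r]$ is an edge of $K$. Its normal cone has dimension $n-1$, so $\alpha_{mr}>0$. Therefore $|v_l-v_r|=|v_m-v_r|$ for every $l\neq r$. Since $r$ was arbitrary, all pairwise distances are equal. But distinct equidistant points are affinely independent, a contradiction.

It remains to show that the nondegenerate simplex $K$ has equal edges.

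\emph{The case $n=2$.}
Let $[v_m,v_r]$ be a longest side of the triangle, $x$ its outer unit normal, and $v_l$ the opposite vertex. Then $\langle x,v_m-v_l\rangle$ is the minimal width of $K$, which lies in $(0,s)$. Hence $x\in D_m$, and~\eqref{eq:sign} gives $|v_l-v_r|\geq|v_m-v_r|$. Interchanging $m$ and $r$ gives $|v_l-v_m|\geq|v_m-v_r|$. So the triangle is equilateral.

\emph{The case $n\geq3$.}
The set $\{x\in\Sp:W_K(x)<s\}$ is nonempty and open. Hence some $D_i$ is nonempty, and then all of them are.

Let $\mathcal H$ be the finite set of hyperplanes consisting of the walls of all cells and their images under products of two reflections $R_{ij}$. Let $Z$ be the set of points of $\Sp$ that lie on two distinct members of $\mathcal H$. It is a finite union of points and spheres of dimension at most $n-3$. So $\Sp\setminus Z$ is connected and dense in $\Sp$.

Fix $l$. The closed set $D_l$ has interior points in $\Sp$ and lies in a hemisphere. It therefore has a boundary point $x\notin Z$. This point lies on a wall $E$ of $C_l$, with normal $v_l-v_r$ for some $r\neq l$.

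Let $m\notin\{l,r\}$ and put $Q=R_{rm}R_{lr}$. Since $QD_l=D_m$, the point $Qx$ lies on a wall $E'$ of $C_m$. Both $E$ and $Q^{-1}E'$ belong to $\mathcal H$ and contain $x$, so they coincide. Consequently the vector
$$
Q(v_l-v_r)=v_m-R_{rm}v_l=(v_m-v_l)+\frac{2\langle v_l,v_m-v_r\rangle}{|v_m-v_r|^2}\,(v_m-v_r)
$$
is parallel to one of the vectors $v_m-v_j$, $j\neq m$. These vectors are linearly independent, so $\langle v_l,v_m-v_r\rangle=0$. This means $|v_l-v_m|=|v_l-v_r|$. Thus all edges at $v_l$ have the same length. Since $l$ was arbitrary, $K$ is regular.
\end{proof}

\subsection{End of the proof}
Every simplex $K\subset B$ is contained in the convex hull $K'$ of $N$ distinct unit vectors. If $K$ is a point, start with a chord through it. Otherwise let $z$ be the average of the $N$ points defining $K$, and push each point different from $z$ away from $z$ until it reaches the sphere. The convex hull of the new points contains $z$, and hence contains $K$. In both cases, add unit vectors until there are $N$ distinct ones.

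Let $\omega^*$ be the largest minimal width of a simplex in $B$; it is attained by compactness. Fix $s>\omega^*$, and let $K$ be any simplex in $B$ that maximizes $\E\min\{W_K,s\}$. Then $K'$ is also a maximizer, and Lemma~\ref{lem:regular} shows that $K'$ is a copy of $T_n$.

Since $h_K\leq h_{K'}$ and the two expectations agree, we have $h_K=h_{K'}$ on the nonempty open set $\{x\in\Sp:W_{K'}(x)<s\}$. By the symmetry of $K'$, each of its vertices is the unique maximizer of $\langle x,\cdot\rangle$ on $K'$ for some $x$ in this set. So $K$ contains every vertex of $K'$, and $K=K'$. This proves~\eqref{eq:main} and its equality case for $s>\omega^*$.

Finally, apply~\eqref{eq:main} to a simplex of minimal width $\omega^*$ and let $s\downarrow\omega^*$. We get $\omega^*\leq\E\min\{W_{T_n},\omega^*\}$, which implies $\omega_n=\omega^*$. For $s\leq\omega_n$ the right-hand side of~\eqref{eq:main} equals $s$, and the inequality is trivial. \hfill$\Box$

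\section{Proof of Theorem~\ref{thm:sharp}}\label{sec:proof2}

Put $N=n+1$, $k=\lfloor N/2\rfloor$, $p=p_n$ and $t_n=\sqrt{2\log n}$. The crosspolytope $K=\conv(\pm e_1,\dots,\pm e_k)\subset\R^n$ has at most $N$ vertices. By continuity in the vertices, it is enough to prove the strict inequality for this degenerate simplex. Let
$$
X_n=2\max_{i\leq k}|\eta_i|,\qquad Y_n=\range(\eta_1,\dots,\eta_N).
$$
By polar decomposition and~\eqref{eq:rangeT},
\begin{equation}\label{eq:ratio}
\frac{\|W_K\|_p}{\|W_{T_n}\|_p}=\sqrt{\frac nN}\;\frac{\|X_n\|_p}{\|Y_n\|_p}.
\end{equation}

We first compare the means. Let $\mu_j=\E\max_{i\leq j}\eta_i$. Then $\E Y_n=2\mu_N$. The inequality $\E\max_{i\leq k}|\eta_i|\geq\mu_{2k}$ from~\cite[Theorem~2.1]{KLZ} gives $\E X_n\geq2\mu_n$. If $F$ is the standard normal distribution function, then $\mu_{j+1}-\mu_j=\int_\R F^j(1-F)$, which decreases in $j$. Since $\mu_k\sim\mu_N\sim t_n$,
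$$
\mu_N-\mu_n\leq\frac{\mu_N-\mu_k}{N-k}=o\Bigl(\frac{t_n}n\Bigr).
$$
Therefore
\begin{equation}\label{eq:means}
\log\Bigl(\sqrt{\frac nN}\;\frac{\E X_n}{\E Y_n}\Bigr)\geq-\frac{1+o(1)}{2n}.
\end{equation}

Next we compare the fluctuations. Let $G_1,G_2$ be independent standard Gumbel variables, shifted to have mean zero. Each has variance $\pi^2/6$. The Gumbel limit for normal maxima and the asymptotic independence of the maximum and the minimum~\cite[Theorems~1.5.3 and~1.8.3]{LLR}, together with the convergence of moments~\cite{Pi}, give
$$
t_n(X_n-\E X_n)\to2G_1,\qquad t_n(Y_n-\E Y_n)\to G_1+G_2
$$
in distribution and with all moments. Also $\E X_n\sim\E Y_n\sim2t_n$. For $Z_n=X_n/\E X_n$, the limit of $t_n^2(Z_n-1)$ thus has variance $V=\pi^2/6$. For $Z_n=Y_n/\E Y_n$ it has variance $V=\pi^2/12$.

In either case, Taylor's formula gives
$$
\E Z_n^p=1+p(p-1)\,\E\Bigl[(Z_n-1)^2\int_0^1(1-\theta)(1-\theta+\theta Z_n)^{p-2}\,\dd\theta\Bigr].
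$$
For large $n$ we have $1<p\leq\bar p$ with $\bar p$ fixed. The inner integral is then at most $(1+Z_n)^{\bar p}$, and it tends to $1/2$ in probability. The convergence of all moments provides uniform integrability, so
$$
\log\|Z_n\|_p=\frac{(p-1)(V+o(1))}{2t_n^4}.
$$
Combining this with~\eqref{eq:ratio}, \eqref{eq:means} and $t_n^4=4(\log n)^2$, we obtain
$$
\log\frac{\|W_K\|_p}{\|W_{T_n}\|_p}\geq
\frac{(p-1)(\pi^2+o(1))}{96(\log n)^2}-\frac{1+o(1)}{2n}.
$$
By the assumption on $p_n$, the right-hand side is positive for large $n$. \hfill$\Box$

\end{document}
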